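# What Aggregation Keeps

Claude

*Autonomous unpublished manuscript*

### An Exact Criterion and Four Growth Rates for the Distinguishing-Power of Message-Passing Graph Neural Networks

## Abstract

Rosenbluth (2026) proved that a ReLU Message-Passing Graph Neural Network (MP-GNN) with rational weights and *logarithmic* aggregations induces polynomially many equivalence classes on graphs of size $n$. We replace this hypothesis by one that is necessary and sufficient. It applies to arbitrary aggregations used alongside sum, with rational or real weights.

For aggregations that are rational functions of the degree and of power sums of the messages, we also determine what happens when the polynomial bound fails. Exactly four maximal growth rates occur: $n^{\Theta(1)}$, $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$ and $2^{\Theta(n^2)}$. The denominator of the aggregation decides between them. For mean aggregation alone we find the optimal constant in the exponent, which proves a conjecture of Rosenbluth. All bounds hold at both the vertex level and the graph level.

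## 1 Introduction

An MP-GNN (Kipf & Welling, 2017; Gilmer et al., 2017) repeatedly updates each vertex using an aggregate of messages from its neighbors. It can compute a function only if it separates the inputs on which that function differs. The number of classes it induces on graphs of size $n$, its *distinguishing-power*, therefore limits what it can express.

No MP-GNN separates more than Color Refinement (CR), and ReLU networks that grow with $n$ match CR (Xu et al., 2019; Morris et al., 2019; Aamand et al., 2022). We study the *uniform* setting, where one network of fixed depth serves all sizes.

Much of the work in this setting varies the activation. With piecewise polynomial activations, some trees that two CR iterations separate remain unseparated (Khalife & Basu, 2023). Analytic non-polynomial activations match CR iteration for iteration, given suitable real weights (Amir et al., 2023; Bravo et al., 2024). Under Schanuel's conjecture, integer weights suffice for sigmoid and related activations (Kojelis & Lutz, 2026). Particular aggregations have been compared through approximation (Rosenbluth et al., 2023) and logic (Schönherr & Lutz, 2025; Sälzer et al., 2026).

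The closest work is Rosenbluth (2026). Its main theorem gives a polynomial bound for rational weights and logarithmic aggregations, a class that contains sum and max but not mean. For mean, it sketches an exponential upper bound and conjectures a super-polynomial lower bound. It leaves softmax open.

#### New Results

Let $\mathcal N_K(\mathcal A)$ be the class of ReLU MP-GNNs with weights in $K\in\{\mathbb Q,\mathbb R\}$ whose aggregations are sums or members of a finite family $\mathcal A$.

1. **An exact criterion (Theorem 6).** All networks in $\mathcal N_K(\mathcal A)$ have polynomial distinguishing-power *if and only if* $\mathcal A$ is *thin*. Roughly, this means that it preserves generalized arithmetic progressions of bounded rank and polynomial size. No continuity, computability or growth assumption is made. Logarithmic aggregations are thin, so Rosenbluth's theorem is a special case of one direction.

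2. **Four rates (Theorem 8).** Consider an aggregation $P/Q$, written in lowest terms as a function of the degree $d$ and of power sums of the messages. The largest attainable distinguishing-power is as follows.

   | Type | Denominator $Q$ | Examples | Rate |
   |---|---|---|---|
   | I | constant | sum, power sums | $n^{\Theta(1)}$ |
   | II | non-constant, in $d$ only, all roots rational | mean, variance | $2^{\Theta(n)}$ |
   | III | in $d$ only, some root outside $\mathbb Q$ | $\sum x_i/(1+d^2)$ | $2^{\Theta(n\log n)}$ |
   | IV | depends on the messages | $\sum x_iy_i/\sum y_i$ | $2^{\Theta(n^2)}$ |

   The upper bounds hold for all real weights, and each lower bound is attained by one network with rational weights. Softmax, standard deviation and square-root normalization also reach $2^{\Theta(n^2)}$ (Proposition 9).

3. **Mean alone (Theorem 10).** A mean-aggregation network with rational weights, $m$ layers and $r$ outputs separates at most $e^{mrn+o(n)}$ graphs, and the constant $mr$ is optimal. In particular, the conjecture holds with one layer and a readout.

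4. **Color Refinement (Corollary 12).** Types I and II fall short of two CR iterations by a factor $2^{\Omega(n\log n)}$. No network of type at most III subsumes two CR iterations.

## 2 Preliminaries

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\log$ has base 2. For $Y\subseteq\mathbb R$ and $\ell\in\mathbb N$, we write $\ell Y$ for the set of sums of $\ell$ elements of $Y$, with repetitions allowed. Implied constants may depend on the network and its aggregations, but never on $n$.

#### Graphs and Networks

Graphs are finite, simple and undirected, with features $Z(v)\in\{0,1\}$. An *aggregation* is any map from finite multisets over some $\mathbb R^\nu$ to some $\mathbb R^{\nu'}$ that sends the empty multiset to $0$. An aggregation given only on rational inputs is extended by $0$.

An MP-GNN $N$ with $m$ layers starts from $v^{(0)}=Z(v)$ and computes
$$v^{(t)}=\mathrm{mlp}_t\Big(v^{(t-1)},\ \mathrm{agg}_t\{\!\{\mathrm{msg}_t(v^{(t-1)},w^{(t-1)}):w\in N_G(v)\}\!\}\Big).$$
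Here $\mathrm{mlp}_t$ and $\mathrm{msg}_t$ are ReLU multilayer perceptrons (MLPs). The vertex output is $N(G,v)=v^{(m)}$. With a readout, the graph output is $N(G)=\mathrm{mlp}_R(\mathrm{agg}_R\{\!\{v^{(m)}:v\in V(G)\}\!\})$. Arithmetic is exact.

We write $N_{\rm dp}(n)$ and $N_{\rm gdp}(n)$ for the numbers of distinct vertex outputs and graph outputs over all graphs of size $n$.

#### Color Refinement

Set $\mathrm{cr}^{(0)}(v)=Z(v)$ and $\mathrm{cr}^{(t)}(v)=(\mathrm{cr}^{(t-1)}(v),\{\!\{\mathrm{cr}^{(t-1)}(w):w\in N_G(v)\}\!\})$. A graph's color is the multiset of its vertex colors. The corresponding counts are $\mathrm{CR}^{(t)}_{\rm dp}(n)$ and $\mathrm{CR}^{(t)}_{\rm gdp}(n)$.

#### Classes of Aggregations

Consider rational inputs that have $O(\log n)$ bits each and a common denominator of $O(\log n)$ bits. Following Rosenbluth (2026), an aggregation is *logarithmic* if:

1. Its value on at most $n$ such inputs is rational and has $O(\log n)$ bits.
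2. Its values on any $n$ sub-multisets of a multiset of $n$ such inputs have a common denominator of $O(\log n)$ bits.

Condition 1 is printed there for exactly $n$ inputs, but is applied to neighborhoods of any size up to $n$. We state it as it is used.

A *selection* is an aggregation in which each output coordinate is $0$ or a coordinate of some input. Examples are max, min and quantiles.

For a *rational aggregation*, fix distinct non-constant monomials $\mu_1,\dots,\mu_k$ in $\nu$ variables. Put $\mu=(\mu_1,\dots,\mu_k)$ and $s(M)=\sum_{x\in M}\mu(x)$. Given coprime $P,Q\in\mathbb Z[d,s_1,\dots,s_k]$ with $Q\ne0$, define
$$\mathrm{agg}(M)=\frac{P(|M|,s(M))}{Q(|M|,s(M))},$$
with value $0$ if $M$ is empty or the denominator vanishes. Its *type* is given by the table above; type IV means $Q\notin\mathbb Z[d]$. Selections have type I, and a family has the highest type of its members.

#### Number Theory

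We use three published results.

* **(N1)** The prime number theorem gives $\ln\operatorname{lcm}(1,\dots,n)\sim\sum_{p\le n}\ln p\sim n$. The sum over the primes in a fixed reduced residue class is $\Theta(n)$ (see Iwaniec & Kowalski, 2004).
* **(N2)** For non-constant $B\in\mathbb Z[t]$, the primes modulo which $B$ has a root have positive natural density among all primes. This follows from Chebotarev's theorem (see Lagarias & Odlyzko, 1977).
* **(N3)** If $f\in\mathbb Z[t]$ is irreducible of degree at least 2, then $\log\operatorname{lcm}(f(1),\dots,f(n))=\Omega(n\log n)$ (Maynard & Rudnick, 2021, Theorem 1.2).

## 3 Determined by Aggregation

We first bound distinguishing-power through the additive structure of the values a network computes. We then show that one network can evaluate any bounded-depth circuit supplied as a graph. This yields both the converse of the upper bound and the lower bounds in the table.

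#### Thin Aggregations

We track integer combinations of a few generators in place of bit-length. Khalife & Basu (2023) used fixed generators to handle real weights. Our generators may depend on $n$.

**Definition 1.** Let $\lambda(n)\ge\log n$, and let $\mathcal V$ be a $K$-vector space of real sequences that contains the constant sequence $1$. A sequence $X=(X_n)$ of subsets of $\mathbb R$ is *$(\mathcal V,\lambda)$-small* if there are $g_1,\dots,g_k\in\mathcal V$ and a constant $c$ such that, for all $n$,
$$X_n\subseteq\Big\{\sum_{i=1}^k a_ig_i(n):\ a_i\in\mathbb Z,\ |a_i|\le2^{c\lambda(n)}\Big\}.$$
Let $\mathrm{agg}[X]_n$ consist of all coordinates of $\mathrm{agg}(M)$, where $M$ ranges over multisets of at most $n$ vectors with coordinates in $X_n$.

A family $\mathcal A$ is *$\lambda$-thin over $K$* if there is a $\mathcal V$ such that $\mathrm{agg}[X]$ is $(\mathcal V,\lambda)$-small whenever $X$ is, for all $\mathrm{agg}\in\mathcal A$. For $\lambda=\log$ we say *thin*.

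**Lemma 2.** *If $\mathcal A$ is $\lambda$-thin over $K$, then every $N\in\mathcal N_K(\mathcal A)$ satisfies $N_{\rm dp}(n),N_{\rm gdp}(n)\le2^{O(\lambda(n))}$.*

*Proof.* Small sequences are closed under finite unions and sums, by joining the lists of generators. They are closed under multiplication by a constant from $K$, by scaling the generators. They are closed under sums of at most $n$ elements, because $\lambda(n)\ge\log n$.

Thus affine maps over $K$ and sum aggregation preserve smallness. So does ReLU, which returns its argument or $0$, and so do the members of $\mathcal A$. Starting from $\{0,1\}$, induction shows that the output coordinates over all graphs of size $n$ form a small sequence. Its $n$-th set has at most $(2^{c\lambda(n)+1}+1)^k$ elements, and the output dimension is fixed. ∎

The next lemma is proved in the appendix.

**Lemma 3.**
1. *Every finite family of logarithmic aggregations is thin over $\mathbb Q$.*
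2. *A finite family of rational aggregations and selections, of type I, II or III, is $\lambda$-thin over $\mathbb R$ for $\lambda=\log n$, $n$ or $n\log n$, respectively.*

Thinness is strictly weaker than being logarithmic, even over $\mathbb Q$. Let $t_0=1$ and $t_{i+1}=2^{t_i}$. Let $\mathrm{agg}(M)=2^{|M|}$ if $|M|$ is some $t_i$, and $0$ otherwise. This aggregation is not logarithmic. On multisets of size at most $n$, however, only one of its values exceeds $n$, so two generators suffice.

#### Circuits as Input Graphs

A *scheme* consists of a dimension $D$, a depth bound, and a finite set $\Phi$ of affine maps $\mathbb R^D\to\mathbb R^D$ with coefficients in $K$. We take $D$ large enough that the members of $\mathcal A$ act on $\mathbb R^D$, by ignoring surplus input coordinates and padding outputs with zeros.

A *circuit of size $n$* is a directed acyclic graph with at most $n$ gates that respects the depth bound. There are two kinds of gates.

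* A *linear gate* has value $a\cdot\varphi(\text{sum of its children's values})$, where $\varphi\in\Phi$ and the *multiplier* $a$ lies in $[n]$. It may have no children.
* An *aggregation gate* applies a member of $\mathcal A$ to its children's values. It has at least one child, and all its children are linear gates.

The output is the first coordinate of a designated gate. Let $\mathrm{Out}(n)$ be the set of outputs of all circuits of size $n$.

We represent a scalar $x$ by $(x,0,\dots,0)$. In a suitable scheme, each of the following takes $O(1)$ gates:

* producing a fixed constant from $K$, or multiplying by one;
* copying a value, extracting a coordinate, or assembling a vector;
* adding any set of existing gates;
* multiplying by an integer of absolute value $n^{O(1)}$, using its base-$n$ expansion.

GNNs were related to arithmetic circuits by Barlag et al. (2024). Here we need a single ReLU network for all circuits of a scheme, with linear overhead. The difficulty is that a ReLU MLP cannot multiply an unbounded value by a bit. We overcome it using degrees, since messages that depend on their target allow multiplication by the degree (cf. Grohe & Rosenbluth, 2024).

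**Lemma 4.** *For every scheme there are $N\in\mathcal N_K(\mathcal A)$ and a constant $C$ such that $N_{\rm dp}(n'),N_{\rm gdp}(n')\ge|\mathrm{Out}(n)|$ whenever $n'\ge3n+C$.*

*Proof.* **The graph.** The *core* vertices are the gates and $n$ *counters*. A gate's *level* is one more than the highest level of a child, or $1$ if it has no children. Its *label* records its level, its map or aggregation, and whether it is the output gate. Counters share one further label. Number the possible labels $1,\dots,T$. This number depends only on the scheme and on $\mathcal A$.

Join each linear gate to its children and to $a$ counters, where $a$ is its multiplier. Join each aggregation gate to one chosen child and to a new *helper* vertex. Join that helper to the gate's remaining children.

For each $\tau\in[T]$, add $T+2$ copies of the following gadget. A *hub* is adjacent to all core vertices of label $\tau$ and to a *$\tau$-antenna*, and the antenna has $\tau$ pendant leaves. We have used at most $3n+C$ vertices. Pad with isolated vertices and set all features to $0$.

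Core vertices have degree at least $T+2$. Hubs and helpers have no neighbor of degree $1$. Hence the $\tau$-antennas are the only vertices of degree $\tau+1$ with a neighbor of degree $1$.

**Masks.** A *register* is a coordinate of the vertex state. A sum layer computes $(Sf)(v)=\sum_{w\in N_G(v)}f(w)$. It can also compute $\deg(v)f(v)$, by taking the target's own value as the message. For $f\ge0$, the register
$$F_jf=\mathrm{ReLU}\big(f-|\deg\cdot f-jf|\big)$$
equals $f$ at vertices of degree $j$ and $0$ elsewhere.

Given any register $u$, compute
$$f=(I+S)^4|u|,\qquad \gamma_\tau=S F_{\tau+1}SF_1f,\qquad \beta_\tau=S\gamma_\tau-F_{\tau+1}S\gamma_\tau .$$
The register $F_{\tau+1}SF_1f$ vanishes outside the $\tau$-antennas. Therefore $\gamma_\tau$ vanishes outside their hubs and leaves, and $\beta_\tau$ vanishes outside the core vertices of label $\tau$.

The value of $f$ at a leaf bounds $|u|$ within distance 4 of that leaf. Consequently $\gamma_\tau\ge|u|$ at the hubs of label $\tau$. Likewise, if $v$ is a core vertex of label $\tau$, then $\beta_\tau(v)$ bounds $|u|$ at $v$ and at all its neighbors.

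For $b\ge0$, the function $\mathrm{clip}(x,b)=\mathrm{ReLU}(x+b)-\mathrm{ReLU}(x-b)-b$ equals $x$ if $|x|\le b$, and equals $0$ if $b=0$. A fixed number of layers therefore computes each of the following.

* $\mathrm{mask}_\tau(u)=\mathrm{clip}(u,\beta_\tau)$. This is $u$ at core vertices of label $\tau$, and $0$ elsewhere.
* $\mathrm{rest}(u)=u-\mathrm{clip}(u,\sum_\tau(\beta_\tau+\gamma_\tau))$. This is $u$ at helpers, and $0$ at core vertices and hubs.
* $\mathrm{mult}(u)(v)=\sum_{w\in N_G(v)}\mathrm{clip}(u(v),\beta_{\rm counter}(w))$. This is $u(v)$ times the number of counters adjacent to $v$.

On vectors these operations act coordinatewise. The registers $\beta_\tau,\gamma_\tau$ are recomputed for each argument.

**Evaluation.** Initialize a vector register $x$ to $0$, and process the gate labels in order of level. We maintain that $x$ holds the correct value at processed gates and $0$ at all other vertices.

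For a linear label $\tau$ with map $\varphi$, set
$$x\leftarrow x+\mathrm{mask}_\tau(\mathrm{mult}(\varphi(Sx))).$$
This is correct because the processed neighbors of a gate of label $\tau$ are exactly its children.

For an aggregation label $\tau$, let $u=x+\mathrm{mask}_\tau(Sx)$. In $u$, each gate of label $\tau$ holds a copy of its chosen child's value. One layer using the relevant aggregation computes $y(v)=\mathrm{agg}\{\!\{u(w):w\in N_G(v)\}\!\}$, so the gate's helper obtains the gate's correct value. Now set
$$x\leftarrow x+\mathrm{mask}_\tau(S\,\mathrm{rest}(y)).$$
Children of aggregation gates are linear, so an aggregation gate is adjacent to no helper but its own. The invariant is therefore maintained.

Finally, mask the first coordinate of $x$ to the output gate. The circuit's output is then both the value of that vertex and the value of a sum readout. ∎

#### Main Result

Lemma 4 turns a bound on distinguishing-power into a bound on iterated sumsets. The next lemma recovers generators from such a bound. It is a variant of the Freiman-type theorems of Tao & Vu (2008), and it uses dissociated tuples as in Tao & Vu (2009). The appendix proves the form we need.

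**Lemma 5.** *For every $C\in\mathbb N$ there is $C'\in\mathbb N$ with the following property. Suppose $0\in Y=-Y\subseteq\mathbb R$ and $|\ell Y|\le(\ell n)^C$ for all $\ell\ge1$. Then there are $h_1,\dots,h_{C'}\in n^{C'}Y$ such that every element of $Y$ equals $\sum_ia_ih_i$ for some integers $|a_i|\le n^{C'}$.*

**Theorem 6.** *Let $K\in\{\mathbb Q,\mathbb R\}$ and let $\mathcal A$ be any finite family of aggregations. The following are equivalent.*

1. *$\mathcal A$ is thin over $K$.*
2. *Every $N\in\mathcal N_K(\mathcal A)$ has $N_{\rm dp}(n)\le n^{O(1)}$.*
3. *Every $N\in\mathcal N_K(\mathcal A)$ with a readout has $N_{\rm gdp}(n)\le n^{O(1)}$.*

*Proof.* By Lemma 2, statement 1 implies statements 2 and 3. Conversely, assume 2 or 3. By Lemma 4, every scheme satisfies $|\mathrm{Out}(n)|\le n^{O(1)}$.

Call a sequence of sets $X$ *feasible* if there are a scheme and a constant $c$ with $X_n\subseteq\mathrm{Out}(n^c)$ for all $n$. Let $\mathcal V$ consist of the real sequences $g$ for which $(\{g(n)\})_n$ is feasible. Finitely many schemes can be merged into one. The operations listed before Lemma 4 thus show that $\mathcal V$ is a $K$-vector space containing $1$, and that every $(\mathcal V,\log)$-small sequence is feasible.

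Let $X$ be $(\mathcal V,\log)$-small and let $\mathrm{agg}\in\mathcal A$. Put
$$Y_n=\mathrm{agg}[X]_n\cup(-\mathrm{agg}[X]_n)\cup\{0\}.$$
This sequence is feasible: compute the at most $\nu n$ input coordinates side by side, assemble the vectors, aggregate, and extract a coordinate with the required sign.

Adding one final sum gate gives a single scheme and a constant $c$ such that $\ell Y_n\subseteq\mathrm{Out}(\ell n^c+1)$ for all $\ell$ and $n$. Hence $|\ell Y_n|\le(\ell n)^C$, with $C$ independent of $\ell$ and $n$.

Lemma 5 supplies generators $h_1(n),\dots,h_{C'}(n)$ for $Y_n$. They lie in $n^{C'}Y_n\subseteq\mathrm{Out}(n^{C'+c}+1)$, so each sequence $h_i$ belongs to $\mathcal V$. Thus $\mathrm{agg}[X]$ is $(\mathcal V,\log)$-small. ∎

#### The Four Rates

For type IV we need to extract a one-variable function with a pole. The proof is in the appendix.

**Lemma 7.** *Let $\mathrm{agg}$ have type IV. There are coprime $A,B\in\mathbb Z[t]$ with $B$ non-constant, an integer $t_0\ge1$, and a multiset $M(t)$ of fixed size such that*
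$$B(t)\neq0\quad\text{and}\quad \mathrm{agg}(M(t))=A(t)/B(t)\qquad\text{for all real }t\ge t_0.$$
*One coordinate of one vector of $M(t)$ is $t$, and all other coordinates are fixed integers.*

**Theorem 8.** *Let $\mathcal A$ be a finite family of rational aggregations and selections. According as its type is I, II, III or IV, let $\lambda(n)$ be $\log n$, $n$, $n\log n$ or $n^2$. Then:*

1. *Every $N\in\mathcal N_{\mathbb R}(\mathcal A)$ satisfies $N_{\rm dp}(n),N_{\rm gdp}(n)\le2^{O(\lambda(n))}$.*
2. *Some $N\in\mathcal N_{\mathbb Q}(\mathcal A)$ satisfies $N_{\rm dp}(n),N_{\rm gdp}(n)\ge2^{\Omega(\lambda(n))}$ for all large $n$.*

*Proof.* For types I–III, part 1 follows from Lemmas 2 and 3. For type IV, it follows by counting all graphs.

For part 2 and type I, let the network count feature-1 neighbors, or feature-1 vertices in the readout. For the other types, fix an aggregation $P/Q$ of that type. By Lemma 4, it suffices to obtain $2^{\Omega(\lambda(n))}$ outputs from circuits of size $O(n)$ in one scheme over $\mathbb Q$.

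**Types II and III.** Let $f\in\mathbb Z[d]$ be a non-constant primitive irreducible factor of $Q$ with positive leading coefficient. In type III, choose it of degree at least 2. Let $\alpha$ be a root of $f$. Since $f\nmid P$, the polynomial $P(\alpha,\cdot)$ is nonzero.

Distinct monomials are linearly independent as functions on $\mathbb N^\nu$. So there are $x_1,\dots,x_k\in\mathbb N^\nu$ for which $\mu(x_1),\dots,\mu(x_k)$ is a basis of $\mathbb Q^k$. The polynomial $P(\alpha,\sum_ib_i\mu(x_i))$ in $b$ is then nonzero, so it is nonzero at some $b\in\mathbb N^k$.

Let $M_0$ contain $b_i$ copies of $x_i$, and put $P_0(d)=P(d,s(M_0))$. Since $P_0(\alpha)\ne0$, the polynomials $P_0$ and $f$ are coprime. Thus $UP_0+Wf=R$ for some $U,W\in\mathbb Z[d]$ and an integer $R\ne0$.

Fix an integer $d_0$ larger than $|M_0|$ and all real roots of $Q$. For $d_0\le d\le n$, pad $M_0$ with zero vectors to size $d$. Its aggregate is
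$$y_d=P_0(d)/Q(d).$$
By sharing $n$ zero gates, we compute all the $y_d$ with $O(n)$ gates.

Let $w_d\le n^{O(1)}$ be the reduced denominator of $y_d$. We have $f(d)\mid Q(d)\mid P_0(d)w_d$, and hence $f(d)\mid Rw_d$.

Each sum $\sum_da_dy_d$ with $0\le a_d<w_d$ takes $O(n)$ gates. Modulo $1$, these sums exhaust the subgroup of $\mathbb Q/\mathbb Z$ generated by the $y_d$. Its order is
$$\operatorname{lcm}(w_{d_0},\dots,w_n)\ \ge\ \operatorname{lcm}(f(d_0),\dots,f(n))/|R|.$$
In type III this is $2^{\Omega(n\log n)}$ by (N3). In type II we have $f(d)=ad+b$ with $\gcd(a,b)=1$. Its values include all primes congruent to $b$ modulo $a$ between $f(d_0)$ and $f(n)$, so (N1) gives $2^{\Omega(n)}$.

**Type IV.** Take $\rho=A/B$ and $t_0$ from Lemma 7. Applying $\rho$ to a value $t\ge t_0$ costs $O(1)$ gates. We apply it twice: first to reach a grid of exponentially many points, and then to obtain exponentially many independent denominators.

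Let $\Pi$ be the set of primes $p$ modulo which $B$ has a root $\theta_p$ that is not a root of $A$. Coprime polynomials share a root modulo only finitely many primes. So (N2) gives $|\Pi\cap(x/2,x]|=\Theta(x/\log x)$ for large $x$. For $p\in\Pi$ and rational $t\ge t_0$ with denominator prime to $p$,
$$t\equiv\theta_p\pmod p\quad\Longrightarrow\quad p\text{ divides the denominator of }\rho(t).\tag{1}$$

*First application.* Let $L=2^{\Theta(n)}$ be the product of the primes in $\Pi\cap(n/2,n]$. For each such $p$, choose an integer $t_p\in[t_0,t_0+p)$ congruent to $\theta_p$, and put $y_p=\rho(t_p)$. Its absolute value and denominator are at most $n^c$, for a constant $c$. Compute the pool
$$2^jy_p\qquad(p\in\Pi\cap(n/2,n],\ \ 0\le j\le c\log n).$$
There are $O(n/\log n)$ primes, so the pool takes $O(n)$ gates.

By (1), the subgroup of $\mathbb Q/\mathbb Z$ generated by the $y_p$ contains every $1/p$, and hence $1/L$. Every $a/L$ with $a\in\mathbb Z$ is therefore congruent modulo $1$ to some $\sum_pa_py_p$ with $0\le a_p<n^c$. Expanding the $a_p$ in binary makes this the sum of a subset of the pool.

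If $a/L\in[t_0,t_0+1]$, the integer correction has absolute value $n^{O(1)}$. Thus any such $\rho(a/L)$ can be computed with only $O(1)$ further gates.

*Second application.* Let $\Pi'=\Pi\cap(L/2,L]$. For large $n$, these $2^{\Omega(n)}$ primes exceed $n$ and so do not divide $L$. For each $\pi\in\Pi'$, choose an integer $a_\pi\in[t_0L,(t_0+1)L]$ with $a_\pi\equiv L\theta_\pi\pmod\pi$. Put $z_\pi=\rho(a_\pi/L)$.

By (1), $\pi$ divides the denominator of $z_\pi$. That denominator is at most $L^{O(1)}$, so it has at most $c'$ prime factors in $\Pi'$, for a constant $c'$.

Join distinct $\pi,\pi'\in\Pi'$ if $\pi'$ divides the denominator of $z_\pi$, or vice versa. This graph has at most $c'|\Pi'|$ edges. By Turán's theorem, it has an independent set $\Pi''$ of size at least $|\Pi'|/(2c'+1)=2^{\Omega(n)}$.

For $J\subseteq\Pi''$, the primes of $\Pi''$ that divide the denominator of $\sum_{\pi\in J}z_\pi$ are exactly those in $J$. Each such sum with $|J|=n$ takes $O(n)$ gates, including the pool. This gives $\binom{|\Pi''|}{n}=2^{\Omega(n^2)}$ outputs. ∎

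Lemma 4 also settles three common aggregations that are not rational. Here we separate sums by linear independence over $\mathbb Q$, as Khalife & Basu (2023) and Bravo et al. (2024) do for activations.

**Proposition 9.** *Let $\mathrm{agg}$ be softmax attention $\sum x_ie^{y_i}/\sum e^{y_i}$, the standard deviation, or $|M|^{-1/2}\sum_{x\in M}x$. Then some $N\in\mathcal N_{\mathbb Q}(\{\mathrm{agg}\})$ has $N_{\rm dp}(n),N_{\rm gdp}(n)=2^{\Theta(n^2)}$.*

*Proof.* We find positive $r_1,\dots,r_n,r'_1,\dots,r'_n$ whose $n^2$ products $r'_ir_j$ are linearly independent over $\mathbb Q$. Multiplying a nonnegative value by one of these $2n$ numbers will cost $O(1)$ gates, given $n$ shared zero gates. The expressions $\sum_ir'_i\sum_{j\in J_i}r_j$, for $J_1,\dots,J_n\subseteq[n]$, then give $2^{n^2}$ outputs of circuits of size $O(n)$. Lemma 4 finishes the proof.

Softmax maps $\{\!\{(x,j),(0,0)\}\!\}$ to $x\psi_j(e)$, where $\psi_j(t)=t^j/(1+t^j)$. Take $r_j=\psi_j(e)$ and $r'_i=\psi_{ni}(e)$. The rational functions $\psi_{ni}\psi_j$ vanish at $0$ to distinct orders, so they are linearly independent. Since $e$ is transcendental, their values at $e$ are independent over $\mathbb Q$.

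For the other two aggregations, apply them to one value $x\ge0$ padded with zeros. For any prime $p<n$, this multiplies $x$ by $\sqrt p/(p+1)$ or by $1/\sqrt p$, respectively. Take four disjoint sets of $\lceil\sqrt n\rceil$ primes below $n$. Form distinct $r_j$ using one prime from each of the first two sets, and distinct $r'_i$ using the last two. The products are nonzero rational multiples of square roots of distinct squarefree integers. These are independent over $\mathbb Q$ (Besicovitch, 1940). ∎

#### Mean Aggregation Alone

The preceding lower bounds use sum layers, whereas Rosenbluth's conjecture concerns networks that use only mean. The upper bound below sharpens the common-denominator argument sketched in the appendix of Rosenbluth (2026). The lower bound shows that the resulting exponent is optimal.

**Theorem 10.** *Fix $m,r\ge1$, and consider networks with rational weights, $m$ layers and output dimension $r$.*

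1. *If every aggregation is a mean, a sum or a selection, then*
$$N_{\rm dp}(n)\le e^{(m-1)rn+o(n)},\qquad N_{\rm gdp}(n)\le e^{mrn+o(n)}.$$
2. *For every $\varepsilon>0$ there are networks $N,N'$ using only mean, also in the readout, such that for all large $n$,*
$$N_{\rm dp}(n)\ge e^{((m-1)r-\varepsilon)n},\qquad N'_{\rm gdp}(n)\ge e^{(mr-\varepsilon)n}.$$

*Proof.* Let $k=m-1$ at the vertex level and $k=m$ at the graph level. In both cases there are $k+1$ aggregation steps.

*Part 1.* Put $\Lambda=\operatorname{lcm}(1,\dots,n)$. By induction, after $t$ layers all coordinates are integer multiples of $1/(q_t\Lambda^t)$, for a constant $q_t$. Their absolute values are at most $n^{O(1)}$.

For any one output, the last aggregation divides by at most a single number $d\in[n]$. So the coordinates of that output are multiples of $1/(qd\Lambda^k)$, for a constant $q$. There are therefore at most $n^{O(1)}\Lambda^{kr}$ outputs, and (N1) gives the claim.

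*Part 2.* The case $k=0$ is trivial, so let $k\ge1$. Fix $0<\delta<1/3$. Choose pairwise disjoint closed intervals $I_{j,i}\subset(0,\delta)$, for $j\in[r]$ and $i\in[k]$, with positive lengths and rational endpoints. Let $p$ range over the primes in $(\delta n,(1-2\delta)n]$.

The graph has a root, $\lceil\delta n\rceil$ vertices of feature $1$, and $o(n)$ vertices $u_{p,j,i}$. The remaining vertices, at least $(1-2\delta)n$ for large $n$, form a pool. The root, the $u_{p,j,i}$ and the pool have feature $0$.

For each $p$ and $j$, add the path $u_{p,j,1},\dots,u_{p,j,k},\text{root}$. Choose integers $a_{p,j,i}$ with $a_{p,j,i}/p\in I_{j,i}$. Join $u_{p,j,i}$ to $a_{p,j,i}$ feature-1 vertices, and to enough pool vertices to make its degree exactly $p$.

The first layer computes each vertex's fraction of feature-1 neighbors. This fraction lies in $I_{j,i}$ at $u_{p,j,i}$, and it is $0$ at all vertices not of this form. A fixed piecewise linear function therefore gives the indicator $\chi_{j,i}$ of the set $\{u_{p,j,i}\}_p$. The network retains these indicators and the feature $Z$.

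Starting with $x_j^{(0)}=0$, layer $t\in[k]$ computes
$$x_j^{(t)}(v)=\min\Big(\chi_{j,t}(v),\ \operatorname*{mean}_{w\in N_G(v)}\big(Z(w)+x_j^{(t-1)}(w)\big)\Big).$$
For $t=1$ the mean is the fraction just considered, so no extra layer is needed. By induction, $x_j^{(t)}$ vanishes outside $\{u_{p,j,t}\}_p$, and
$$x_j^{(t)}(u_{p,j,t})=p^{-t}\sum_{i=1}^ta_{p,j,i}\,p^{i-1}\in[0,1).$$

Take a final mean of $x^{(k)}$, over the root's neighbors or over all vertices. Up to a nonzero factor that depends only on $n$, its $j$-th coordinate is
$$\sum_p\frac{A_{p,j}}{p^k},\qquad\text{where }A_{p,j}=\sum_{i=1}^ka_{p,j,i}\,p^{i-1}\in[0,p^k).$$
By the Chinese remainder theorem, this sum determines every $A_{p,j}$, and hence every digit $a_{p,j,i}$.

Each digit has at least $\eta p$ choices, for a constant $\eta>0$. By (N1), the natural logarithm of the number of outputs is at least
$$kr\sum_p\ln(\eta p)=kr(1-3\delta)n+o(n).$$
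It remains to choose $\delta$ with $3kr\delta<\varepsilon$. ∎

#### Comparison to Color Refinement

Rosenbluth (2026) uses a lower bound of $2^{\Omega(n)}$ for two CR iterations. By Theorem 10, a comparison with mean requires a stronger one.

**Lemma 11.** *At both the vertex and the graph level, two CR iterations induce $2^{\Omega(n\log n)}$ classes, and three induce $2^{\Omega(n^2)}$.*

*Proof.* A graph color contains at most $n$ vertex colors, so it suffices to count vertex colors. Let $h=\lfloor(n-1)/4\rfloor$. Take a root adjacent to $u_1,\dots,u_h$, and further vertices $w_1,\dots,w_h$, all of feature $0$. Add $h$ vertices of feature $1$, and pad with isolated vertices.

For two iterations, join $u_i$ to $a_i\in[h]$ of the $w_j$ and to $b_i\in[h]$ feature-1 vertices. The root's color determines the multiset of pairs $(a_i,b_i)$. This gives at least $\binom{h^2}{h}\ge h^h$ colors.

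For three iterations, instead join $w_j$ to exactly $j$ feature-1 vertices, and join $u_i$ to $\{w_j:j\in J_i\}$. The root's color determines the multiset of sets $J_i\subseteq[h]$. This gives at least $\binom{2^h}{h}$ colors. ∎

**Corollary 12.** *Let $\mathcal A$ be as in Theorem 8 and let $N\in\mathcal N_{\mathbb R}(\mathcal A)$.*

1. *For type at most II, $N_{\rm dp}(n)/\mathrm{CR}^{(2)}_{\rm dp}(n)\le2^{-\Omega(n\log n)}$.*
2. *For type at most III, $N_{\rm dp}(n)/\mathrm{CR}^{(3)}_{\rm dp}(n)\le2^{-\Omega(n^2)}$.*
3. *For type at most III, there are two vertices in forests that two CR iterations separate and $N$ does not.*

*The same statements hold for graphs.*

*Proof.* Parts 1 and 2 combine Theorem 8 with Lemma 11.

For part 3, let $n$ be large and $\Delta=\lfloor n^{1/3}/2\rfloor$. For each $J\subseteq[\Delta]^2$ of size $\lfloor\Delta^2/2\rfloor$, build a tree whose root has one child for each $(a,b)\in J$. The root and its children have feature $0$. The child for $(a,b)$ has $a$ leaves of feature $0$ and $b$ leaves of feature $1$. Pad to size $n$ with isolated vertices. Two CR iterations give $2^{\Omega(\Delta^2)}$ root colors, and hence $2^{\Omega(\Delta^2)}$ graph colors.

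On these forests, every aggregated multiset has its size in $\{0,\dots,2\Delta+1\}\cup\{\lfloor\Delta^2/2\rfloor,n\}$. In the proof of Lemma 3(2), we may therefore replace $\Lambda_n$ by a product of $O(\Delta)$ nonzero values $|Q(d)|$. The induction of Lemma 2 then runs with $\lambda=\Delta\log n$. So $N$ has at most $2^{O(\Delta\log n)}$ outputs on these forests, which is fewer than the number of colors. ∎

## 4 Concluding Remarks

For aggregations used alongside sum, polynomial distinguishing-power is equivalent to thinness. For rational aggregations, the criterion reduces to having a constant denominator, and every other denominator permits at least exponential growth. Division by the degree gives exactly exponential growth. Division by a message-dependent quantity gives the same order in the exponent as the number of all graphs.

These results count exact values, and the outputs in our lower bounds can be extremely close to each other. The following questions remain.

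1. Which aggregations attain their rate without sum? Mean does, but $M\mapsto1/|M|$ alone produces at most $2n$ vertex classes.
2. Can one network of type IV with rational weights subsume two CR iterations on all graphs? Counting does not exclude it.
3. Does the classification into four rates extend to algebraic functions of power sums? Proposition 9 settles two such cases.

## A Determined by Aggregation

**Proof of Lemma 3.** *Part 1.* Let $\mathcal V$ be the $\mathbb Q$-vector space of rational sequences of bit-length $O(\log n)$. Let $X$ be $(\mathcal V,\log)$-small. The elements of $X_n$, and their common denominator, have $O(\log n)$ bits.

By the first logarithmic condition, all aggregates of at most $n$ vectors over $X_n$ have $O(\log n)$ bits. In particular, there are polynomially many of them. Choose one input multiset for each.

All chosen multisets lie inside the multiset consisting of $n$ copies of every vector in $X_n^\nu$, which has polynomial size. Apply the second condition with a sufficiently large power of $n$ in place of $n$, padding by repetition. The aggregates then have a common denominator $q_n\le n^{O(1)}$. Hence $\mathrm{agg}[X]$ is small, with the single generator $1/q_n$.

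*Part 2.* Let $\mathcal V$ be the space of all real sequences. Selections clearly preserve smallness. Products of small sequences are now small too, with the pairwise products of their generators as generators. Since $\{0,\dots,n\}$ is small, the values $P(|M|,s(M))$ form a small sequence whenever the inputs do.

Let $\Lambda_n$ be the least common multiple of the nonzero numbers among $|Q(1)|,\dots,|Q(n)|$. Each relevant reciprocal $1/Q(d)$ equals $a/\Lambda_n$ for an integer $|a|\le\Lambda_n$. It therefore suffices to show $\log\Lambda_n=O(\lambda(n))$.

In type I, $\Lambda_n$ is constant. In type II, $Q=c\prod_{i=1}^h(a_id+b_i)$ with integers $c,a_i,b_i$. Then $\Lambda_n$ divides $c\cdot\operatorname{lcm}(1,\dots,Cn)^h$ for a constant $C$, and (N1) gives $\Lambda_n\le2^{O(n)}$. In type III, $\Lambda_n$ divides a product of at most $n$ numbers of size $n^{O(1)}$. ∎

**Proof of Lemma 5.** If $n$ is bounded in terms of $C$, take all elements of $Y$ as generators. So assume that $n$ is large and $Y\ne\{0\}$. A shorter list of generators can always be padded with zeros.

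*Choosing a scale.* Call a tuple $(g_1,\dots,g_k)$ from $Y$ *$\ell$-free* if $\sum a_ig_i\ne0$ for every nonzero integer vector with all $|a_i|<\ell$. Let $k(\ell)$ be the greatest length of such a tuple. It is non-increasing in $\ell$.

An $n$-free tuple of length $3C+1$ would give $n^{3C+1}$ distinct elements of $n^2Y$. Since $|n^2Y|\le n^{3C}$, we have $k(n)\le3C$.

Put $E=3C+5$. By monotonicity, some $\ell=n^{E^j}$ with $0\le j\le3C$ satisfies $k(\ell)=k(\ell^E)=:k$. Fix an $\ell^E$-free tuple $g$ of length $k$.

For $y\in Y$, the tuple $(g,y)$ is not $\ell$-free. So $by=\sum a_ig_i$ for some integers $0<b<\ell$ and $|a_i|<\ell$. Fix the lift $\tilde y=a/b\in\mathbb Q^k$, which satisfies $\langle\tilde y,g\rangle=y$.

*Bounding the lattice of lifts.* Start with $\Gamma=\mathbb Z^k$, and repeatedly adjoin a lift $\tilde y_i$ that is not yet in $\Gamma$. Stop when all lifts lie in $\Gamma$, or when the index $q=[\Gamma:\mathbb Z^k]$ exceeds $\ell^{3C}$. Each step multiplies the index by a factor between $2$ and $\ell$. Thus $q\le\ell^{3C+1}$, and there are at most $(3C+1)\log\ell\le\ell$ steps.

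Every coset of $\mathbb Z^k$ in $\Gamma$ has a representative $\sum b_i\tilde y_i$ with $0\le b_i<\ell$. Its entries have absolute value at most $\ell^3$, and its inner product with $g$ lies in $\ell^2Y$.

For representatives of different cosets, $q$ times their difference is a nonzero integer vector. Its entries have absolute value at most $2\ell^{3C+4}<\ell^E$. Since $g$ is $\ell^E$-free, the two inner products differ. Therefore
$$q\le|\ell^2Y|\le\ell^{3C},$$
and the process stopped because $\Gamma$ contains all lifts.

*The generators.* Since $\Gamma\supseteq\mathbb Z^k$, it has a triangular basis $u_1,\dots,u_k\in[0,1]^k$, of determinant $1/q$. Put $h_i=\langle u_i,g\rangle$.

Each $u_i$ differs from a coset representative by an integer vector with entries of absolute value at most $\ell^3+1$. Hence $h_i\in(\ell^2+k(\ell^3+1))Y$. By Cramer's rule, the integer coordinates of any lift $\tilde y$ in this basis have absolute value at most $k!\,\ell q$. Taking the inner product with $g$ expresses $y$ in terms of the $h_i$, with the same coefficients. All these bounds are at most $n^{C'}$, for some $C'$ depending only on $C$. ∎

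**Proof of Lemma 7.** We use the following standard fact twice. Let $A,B\in\mathbb Q[t,y]$ be coprime, where $y$ is a tuple of variables and $\deg_tB>0$. Then, outside the zero set of some nonzero polynomial in $y$, the specialization $B(\cdot,y)$ is non-constant and shares no root with $A(\cdot,y)$. To see this, clear denominators in a Bézout identity over $\mathbb Q(y)$. Then exclude the zeros of its right-hand side and of the leading coefficient of $B$.

*The map $s:(\mathbb C^\nu)^d\to\mathbb C^k$ is onto for $d\ge2k$.* No nontrivial linear combination of the $\mu_j$ is constant. Hence the partial derivatives $\partial_i\mu(x)$ span $\mathbb C^k$ as $i$ and $x$ vary. For $d=k$, the Jacobian of $s$ therefore has rank $k$ at some point.

By Chevalley's theorem, the image for $d=k$ contains a nonempty Zariski-open set $U$. For every $z\in\mathbb C^k$, the sets $U$ and $z-U$ intersect. So $U+U=\mathbb C^k$, which proves the claim for $d=2k$. For larger $d$, pad with zero vectors.

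*Finding a pole.* Say that $Q$ involves $s_1$, and apply the fact to $P,Q$ with $t=s_1$. We obtain an integer $d_0\ge2k$ and a point $z\in\mathbb C^k$ such that $Q(d_0,\cdot)\not\equiv0$ and
$$Q(d_0,z)=0\ne P(d_0,z).$$
By surjectivity, $F(x)=P(d_0,s(x))/Q(d_0,s(x))$ is a well-defined rational function over $\mathbb Q$ in $\nu d_0$ variables. It is not a polynomial, because at a preimage of $z$ its denominator vanishes and its numerator does not.

Write $F$ in lowest terms, and let $t$ be a variable that occurs in its denominator. Apply the fact again to fix all other variables to integers. Choose them so that, in addition, $Q(d_0,s(x))$ does not vanish identically in $t$. This is possible because only the zero set of a nonzero polynomial is excluded.

These integers define $M(t)$, and the specialization of $F$ gives $A/B$. Finally, take $t_0\ge1$ larger than every real root of $B$ and of $Q(d_0,s(M(t)))$. ∎
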